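\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{titlesec}
\titleformat{\section}{\large\bfseries\sffamily}{\thesection}{1em}{}
\titleformat{\subsection}{\normalsize\bfseries\sffamily}{\thesubsection}{1em}{}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\sffamily\LARGE\bfseries Resource depletion accelerates worst-case composition learning when patch types are many and visits are short}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An animal sampling patches one at a time can try to learn what fraction of them are rich. With two known patch types, depletion has been reported to leave this composition learning unchanged. We ask how long each visit must last when the types are many, and find that the answer depends on depletion. We take initial encounter rates to be nonnegative integers in a known unit, and let each capture lower the rate by a known decrement $\rho\in\{1,\frac12,\frac13,\dots\}\cup\{0\}$. The estimated fraction of patches above a fixed richness is scored by its mean squared error in the worst case over compositions. There is a critical stay, equal to $\rho^{-1}\log(1+\sin\pi\rho)$ for $0<\rho\le\frac12$, which falls from $\pi$ without depletion to $\log 2$ at $\rho=1$. Longer visits give an error of order $1/n$ after $n$ patches, however many types there are. If visits are capped below the critical stay, the best error is of order $n^{-\omega}$ times an explicit power of $\log n$, and on the order of $\log^2 n$ types suffice to force this. The exponent $\omega<1$ is a harmonic measure, and it increases strictly with depletion. Letting $L\ge1$ visits exceed the cap improves the error to $n^{-\omega}L^{\omega-1}$, again with an explicit logarithmic factor. Upper and lower bounds match up to constants, and the lower bounds cover adaptive departure rules. In depleting patches with cheap travel, the fixed stay that maximizes intake lies below the critical one, so a forager that needs a worst-case error of order $1/n$ must overstay.
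\end{abstract}

\renewcommand{\abstractname}{Author summary}
\begin{abstract}
\noindent{\footnotesize
A brief visit to a food patch says little about how rich it is, but many brief visits might still reveal how common rich patches are. We examine this in a mathematical model in which patches come in many evenly spaced grades. There turns out to be a sharp minimum visit length. Above it, an animal learns the mix of patches as efficiently, up to a fixed factor, as if each patch were labeled. Below it, some different landscapes yield nearly identical catches, and many more patches are needed to tell them apart. The minimum is up to four and a half times shorter where feeding runs the patch down. A few thorough visits recover part of what brief visits miss, and we work out how much.}
\end{abstract}

\section{Introduction}

The value of a food patch to an animal depends on what the other patches are like. Classical theories of patch leaving take that distribution as given~\cite{charnov,oaten,iwasa}, as do more recent accounts in which the forager infers the type of the patch it occupies~\cite{kde}. A newcomer has to estimate it from its own catches~\cite{mcnamara}. Each visit ends before the richness of the patch is certain, so the forager sees the distribution of patches only through a layer of sampling noise. The thickness of that layer depends on how long it stays and on how the patch responds to being eaten.

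Kilpatrick and El Hady~\cite{keh} recently separated this problem into learning the encounter rates of the patch types and learning the composition, meaning the fraction of patches that are high yield. They found that depletion speeds up the first. For two types with known rates, their simulated composition errors fall as $1/n$ in the number of patches and nearly coincide with and without depletion, with a modest benefit appearing when the rates are also inferred. Their model allows any finite number of types, with rates on a lattice. This suggests a question that two types cannot raise. How long must a visit be for the $1/n$ law to survive as types are added, and does depletion change that length?

The closest mathematical work concerns lossy population recovery~\cite{dvir,moitra,dos,psw,pw}, which reduces to estimating the probability that a count is zero from binomially thinned copies of it. Polyanskiy, Suresh and Wu~\cite{psw} showed that the squared error is of order $1/n$ when each item is retained with probability $q\ge\frac12$, and is $n^{-q/(1-q)}$ up to logarithms otherwise. The threshold of one half also appears in photodetection~\cite{kiss}. This settles the exponent at one corner of our problem, where neighboring types differ by a single item of food and only the fraction of empty patches is sought. It does not cover weaker depletion or none. Without depletion the catches follow a Poisson mixture, for which minimax rates are available when the mixing distribution has a smooth density~\cite{roueff,fathallah}. Adaptive sampling has been analyzed for estimating the mix of two separated populations of coins~\cite{leevaliant}. We know of no earlier critical exposure for Poisson rates on a lattice.

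Our main result is an explicit critical stay for each strength of depletion in the lattice model, together with the exact order of the worst-case error on either side of it. Without depletion the critical stay is $\pi$, in time units set by the spacing of the rates. Depletion lowers it, as far as $\log2$. Below the critical stay the error decays with an exponent less than one, and stronger depletion always gives a larger exponent. The forager may choose its departures adaptively and may make a limited number of long visits, whose worth we also determine. The neutrality seen with two types therefore does not extend to many types and short visits.

\section{Model}

We use the encounter process of~\cite{keh}, and separate the spacing of the rates from the depletion decrement so that one can be varied while the other is held fixed.

{\em Encounters and depletion.} Initial rates are multiples of a known unit, which we set to one by rescaling time. A patch of type $m\in\{0,1,2,\dots\}$ yields food chunks at rate $m-\rho k$ once $k$ have been taken. The decrement
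\[
\rho\in\{1,\tfrac12,\tfrac13,\dots\}\cup\{0\}
\]
is known. For $\rho>0$ the patch holds $m/\rho$ chunks, each found independently at rate $\rho$. For $\rho=0$ encounters form a Poisson process. At $\rho=1$ every chunk count is a possible type, and the binary examples in Figs.~2 and~6 of~\cite{keh} lie in the families $\rho=\frac1{10}$ and $\rho=\frac14$.

Let $K$ be the count after a stay of length $t>0$, with law $P_m$ in a patch of type $m$. Writing $\kappa=e^{\rho t}-1$,
\begin{equation}
\E_m\,\zeta^K=\phi(\zeta)^m,\qquad
\phi(\zeta)=\begin{cases}e^{-t}(1+\kappa\zeta)^{1/\rho},&\rho>0,\\ e^{t(\zeta-1)},&\rho=0.\end{cases}
\label{pgf}
\end{equation}

{\em Composition.} Each departure leads to a fresh patch whose type is drawn independently from an unknown distribution $p$ on $\{0,\dots,M\}$. We allow $M=\infty$. Fix an integer $h$ with $0\le h<M$, and call a patch high yield if $m>h$. The forager wants to learn
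\[
p_H=\sum_{m>h}p_m .
\]

{\em Departure rules.} The decision to leave may depend on every encounter so far, in this patch and earlier ones, and on private randomness. We call a visit {\em long} if it lasts more than $t$. A policy for $n\ge1$ visits has budget $L\in\{0,\dots,n\}$ if its expected number of long visits is at most $L$ under every $p$. Thus $L=0$ caps all visits at $t$, and $L=n$ imposes no restriction.

{\em Learning error.} We measure learning by the smallest mean squared error that can be guaranteed across compositions,
\begin{equation}
\Err_M(n,L)=\inf\ \sup_p\ \E_p\,(\hat p_H-p_H)^2,
\label{risk}
\end{equation}
where the infimum runs over policies with budget $L$ and over all estimators, Bayesian ones included. Throughout, $c$ and $C$ are positive constants that depend only on $(\rho,t,h)$ and may change from line to line, and $\asymp$ means equality up to such constants.

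\section{Results}

\subsection{A critical stay separates fast from slow learning}

{\em What the counts reveal.} Encode the composition by $G(z)=\sum_mp_mz^m$. By Eq.~(\ref{pgf}), the average of $\zeta^K$ over visits estimates $G(\phi(\zeta))$, with squared error at most $1/n$ whenever $|\zeta|\le1$. The forager can therefore read $G$ directly on the region
\[
\Omega=\{\phi(\zeta):|\zeta|\le1\},
\]
which lies in the closed unit disk and touches the unit circle at $z=1$. The quantity it wants, $1-p_H$, is a sum of Taylor coefficients of $G$ at the origin.

For short visits $\Omega$ is a small region near $1$. It grows with $t$ until it reaches the origin, if $\rho\ge\frac12$, or until its two sides meet behind the origin and enclose it, if $\rho\le\frac13$. This happens at
\begin{equation}
t_c(\rho)=\begin{cases}
\log2,&\rho=1,\\
\rho^{-1}\log(1+\sin\pi\rho),&0<\rho\le\frac12,\\
\pi,&\rho=0.
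\end{cases}
\label{tc}
\end{equation}
Before then $G$ has to be continued analytically from $\Omega$ to the origin. The difficulty of doing so is measured by the harmonic measure
\begin{equation}
\omega=\omega_\rho(t)=\Pr\big(\text{planar Brownian motion from $0$ hits $\Omega$ before the unit circle}\big),
\label{omega}
\end{equation}
which lies strictly between $0$ and $1$ for $t<t_c$.

\begin{theorem}\label{main}
Fix $\rho$, $t$ and $h$. For $n\ge1$ and $0\le L\le n$, put $L_+=\max(L,1)$ and $\ell=1+\log(n/L_+)$.
\begin{enumerate}
\item[(a)] If $t>t_c(\rho)$, then $\Err_M(n,L)\asymp1/n$ for all $h<M\le\infty$. The same holds at $t=t_c(\rho)$ if $\rho\le\frac13$ or $h=0$.
\item[(b)] If $t<t_c(\rho)$, there is a constant $C_*=C_*(\rho,t,h)$ such that for all $C_*\ell^2\le M\le\infty$,
\begin{equation}
\Err_M(n,L)\asymp\frac{\ell^{\,2h-1}}{n^{\omega}\,L_+^{\,1-\omega}}.
\label{law}
\end{equation}
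\end{enumerate}
\end{theorem}

The theorems are proved in Methods. Table~\ref{tab} lists some critical stays.

{\em Two exact scores.} At the two ends of the range, the fraction of empty patches has a particularly simple estimator. With $\rho=1$ and $t=\log2$, the forager scores catches of $K=0,1,2,\dots$ chunks as $1,-1,1,-1,\dots$ and averages over visits. This is the known unbiased estimator for thinning by one half~\cite{dvir,psw}. With $\rho=0$ and $t=\pi$, the scores are instead
\[
1,\quad 0,\quad -\tfrac13,\quad 0,\quad \tfrac15,\quad 0,\quad -\tfrac17,\quad\dots
\]
In a patch of type $m\ge1$ their expectation is $e^{-\pi m}\sin(\pi m)/(\pi m)=0$, and in an empty patch it is $1$. Their average has squared error at most $1/n$ for every composition. By Theorem~\ref{main}(b), no procedure achieves that order with non-depleting visits capped below $\pi$.

{\em Short and long visits complement each other.} Apart from the logarithm, the effective sample size in Eq.~(\ref{law}) is the weighted geometric mean $n^\omega L_+^{1-\omega}$. When $1\ll L\ll n$ this exceeds both the $n^\omega$ supplied by short visits alone and the $L$ supplied by long visits alone. The reason is that the long visits need only measure the small bias left by the short ones. Our estimator picks the long visits in advance, so choosing them on the basis of the catch gains at most a constant factor in the worst case.

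\begin{table}[t]
\centering\small
\begin{tabular}{@{}lcccccc@{}}
\toprule
Decrement $\rho$ & $1$ & $1/2$ & $1/3$ & $1/4$ & $1/10$ & $0$\\
\midrule
Critical stay $t_c$ & 0.693 & 1.386 & 1.871 & 2.139 & 2.693 & 3.142\\
Mean fraction of a patch eaten by $t_c$ & 0.500 & 0.500 & 0.464 & 0.414 & 0.236 & --\\
Critical travel time $\tau_c$ & 0.307 & 0.614 & 0.727 & 0.689 & 0.397 & --\\
\bottomrule
\end{tabular}
\caption{{\bf Depletion shortens the critical stay.} Values follow from Eqs.~(\ref{tc}) and~(\ref{tauc}). The unit of time is the reciprocal of the spacing between initial rates.}
\label{tab}
\end{table}

\subsection{Depletion raises the learning exponent}

We now compare environments with the same initial rates and the same cap on visits, differing only in the decrement.

\begin{theorem}\label{mono}
Let $\rho'<\rho$ be two allowed decrements. Then $t_c(\rho)<t_c(\rho')$, and
\[
\omega_{\rho'}(t)<\omega_\rho(t)\qquad\text{for }0<t<t_c(\rho).
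\]
For every allowed $\rho$ and $0<t<t_c(\rho)$,
\begin{equation}
\tanh t\ \le\ \omega_\rho(t)\ \le\ \frac{e^{\rho t}-1}{\rho},
\label{bounds}
\end{equation}
where the upper bound is read as $t$ at $\rho=0$ and is an equality at $\rho=1$.
\end{theorem}

For example, take $M=\infty$ and cap all visits at $t=0.7$. With $\rho=1$ the error is of order $1/n$. Without depletion its exponent lies between $0.60$ and $0.70$. The ratio of the numbers of patches needed in the two environments therefore grows as a power of the required precision.

The bounds also show where the effect matters. For very short visits both sides of Eq.~(\ref{bounds}) are $t+O(t^2)$, since little food has yet been removed. By $t=2$ the non-depleting exponent already exceeds $0.96$, so the final approach to $\pi$ is gentle. The benefit in the exponent is substantial at intermediate stays.

\subsection{A fixed number of patch types}

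When the number of types is fixed, as in~\cite{keh}, the error is of order $1/n$ for every stay and every decrement. The critical stay then governs the constant in front.

\begin{theorem}\label{finite}
Fix $\rho$, $h$ and $t<t_c(\rho)$. For every finite $M>h$,
\[
c\,e^{cM}\ \le\ \liminf_{n\to\infty}\,n\,\Err_M(n,0)\ \le\ \sup_n\,n\,\Err_M(n,0)\ \le\ e^{CM}.
\]
\end{theorem}

Above the critical stay the same quantity is bounded independently of $M$, by Theorem~\ref{main}(a). A visit is thus worth a fixed fraction of a correctly labeled patch above $t_c$, and in the worst case an exponentially small fraction below it. For any cap between $t_c(\rho)$ and $\pi$, depletion at strength $\rho$ improves the large-sample error by a factor exponential in the number of types.

\subsection{Cheap travel puts reward and information in conflict}

Consider a forager that spends the same time $t$ in every patch and a time $\tau>0$ traveling between patches. If $\rho>0$ and the mean type $\bar m$ is positive and finite, its intake rate is $\bar m(1-e^{-\rho t})/[\rho(t+\tau)]$. The best such stay $t^*$ solves the marginal value condition~\cite{charnov}
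\[
e^{\rho t^*}-1=\rho\,(t^*+\tau),
\]
whatever the composition. Since $t^*$ increases strictly with $\tau$, it crosses the critical stay at
\begin{equation}
\tau_c=\frac{e^{\rho t_c}-1}{\rho}-t_c .
\label{tauc}
\end{equation}

\begin{corollary}
Let $\rho>0$ and $M=\infty$, and take $t=t^*$. If $\tau>\tau_c$, the best fixed stay for intake also permits a worst-case error of order $1/n$. If $\tau<\tau_c$, a worst-case error of order $1/n$ is attainable as $n\to\infty$ if and only if the budget $L$ for visits longer than $t^*$ is at least a fixed positive fraction of $n$.
\end{corollary}

The first statement is Theorem~\ref{main}(a). For the second, Eq.~(\ref{law}) gives $n\Err_\infty\asymp(n/L_+)^{1-\omega}\ell^{2h-1}$, which is bounded exactly when $n/L_+$ is. In the two-type model of~\cite{keh}, an interest in composition leads the forager to leave early and sample more patches. With many types and cheap travel, the worst-case criterion pushes it the other way.

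\section{Discussion}

Whether depletion helps composition learning depends on how many kinds of patch the forager must allow for. With two types, any change in their proportions shows up directly in the catches. With many, the proportions can be changed in an oscillating pattern whose effects on the catches almost cancel. Theorem~\ref{main} says that this cancellation can be made arbitrarily good below the critical stay and cannot above it. Depletion makes the catch from each type less variable relative to its mean, which hinders the cancellation. The benefit is carried entirely by the count, because at a given stay the encounter times contain no further information about the type.

The threshold $\log2$ and the exponent $e^t-1$ for $\rho=1$, $h=0$, $L=0$ are due to~\cite{psw}, whose bounds place the error between constant multiples of $n^{-\omega}/\log^2n$ and $n^{-\omega}$, consistent with Eq.~(\ref{law}).\footnote{The restatement of that lower bound in Lemma~6 of~\cite{pw} (version dated January 2021) places the logarithm inside the power $\omega$. For $\omega<\frac12$ that form is incompatible with Eq.~(\ref{law}), and we compare with the original.} In that case $\Omega$ is a disk. The use of generating functions and of bounds for analytic functions between tangent curves comes from that literature~\cite{moitra,psw,dos}. What we add is the dependence on depletion, the transition in which $\Omega$ surrounds the origin without containing it, and the value of adaptively chosen long visits. Harmonic measure is the classical exponent for the stability of analytic continuation~\cite{trefethen}. Our estimator combines a Carleman continuation formula~\cite{aizenberg} with a bias correction in the spirit of double sampling~\cite{tenenbein}.

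Several restrictions should be kept in mind. The lattice of rates and the decrement are known exactly, and the value $\pi$ depends on that lattice. The error is a worst case, so a forager with a good prior may do better in a particular habitat. The constants depend on $(\rho,t,h)$ and are not claimed to be uniform as $t$ approaches $t_c$ or as $h$ grows. We have a closed form for $\omega$ only at $\rho=1$, and we have not determined the order of the error exactly at $t=t_c$ when $\rho\ge\frac12$ and $h\ge1$. Finally, Theorem~\ref{mono} compares equal stays. A forager maximizing intake also changes its stay when depletion changes, which is why $\tau_c$ in Table~\ref{tab} is not monotone.

The results suggest how to look for an effect of depletion on composition learning. An experiment should use many evenly spaced grades of patch, impose the visit length, and set that length near the reciprocal of the spacing between encounter rates. Our bounds describe the information then available. How much of it an animal uses is an empirical question.

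\section*{Methods}

We write $\DD$ for the open unit disk and $\TT$ for the unit circle. Closed contours are oriented counterclockwise.

\subsection*{The count distribution}

The likelihood of encounters at times $s_1<\dots<s_K\le t$ in a patch of type $m$ is
\[
e^{-mt}\prod_{i=0}^{K-1}(m-\rho i)\ \cdot\ \exp\Big(\rho\sum_{i=1}^K(t-s_i)\Big).
\]
Given $K$, the law of the encounter times therefore does not depend on $m$, as is well known for random search~\cite{iwasa}.

\begin{lemma}\label{counts}
There is an integer $A\ge1$ such that (i) $\sum_{m\le A(k+1)}P_m(k)\ge c$ for all $k\ge0$, and (ii) $P_m(K>Aj)\le e^{-j}$ for all integers $0\le m\le j$.
\end{lemma}

\begin{proof}
By Eq.~(\ref{pgf}), $P_m$ is the law after $m$ steps of a random walk whose step has generating function $\phi$. The step equals $1$ with positive probability. Hence $\sum_mP_m(k)$ is positive for each $k$, and by the renewal theorem~\cite{feller} it tends to $1/\phi'(1)$. It is therefore bounded below. Since $P_m(k)\le2^k\phi(\frac12)^m$ and $\phi(\frac12)<1$, the terms with $m>A(k+1)$ have a uniformly small sum when $A$ is large. This gives (i). For (ii), use $P_m(K>Aj)\le2^{-Aj}\phi(2)^j$ and enlarge $A$.
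\end{proof}

\subsection*{A two-point bound for adaptive departures}

For a composition $p^i$, write $\bar P^i(k)=\sum_mp^i_mP_m(k)$.

\begin{lemma}\label{twopoint}
Let $p^0,p^1$ be compositions on $\{0,\dots,M\}$ with $|p^1_m-p^0_m|\le\epsilon p^0_m$ for all $m$, where $\epsilon\le\frac12$. If
\[
n\sum_k\frac{(\bar P^1(k)-\bar P^0(k))^2}{\bar P^0(k)}+16L\epsilon^2\le\frac12,
\]
with $0/0$ read as $0$, then $\Err_M(n,L)\ge(p^1_H-p^0_H)^2/8$.
\end{lemma}

\begin{proof}
Fix a policy with budget $L$, and enlarge its data as follows. At each visit reveal the count $K$ that the patch would yield by time $t$, and then the encounter times up to $t$. Whether the visit is long is determined by these, the earlier data and the private randomness. If it is long, reveal the type $m$, and then all later encounter times.

Conditionally on what precedes them, only two of these items have laws that depend on $p$. They are $K$, with law $\bar P$, and the revealed type, with law $p(m\mid K)=p_mP_m(K)/\bar P(K)$. The ratio $p^1(m\mid k)/p^0(m\mid k)$ lies between $\frac{1-\epsilon}{1+\epsilon}$ and $\frac{1+\epsilon}{1-\epsilon}$, so it is within $4\epsilon$ of one. Relative entropy is at most the $\chi^2$ divergence, and the expected number of revealed types under $p^1$ is at most $L$. By the chain rule, the relative entropy of the enlarged data under $p^1$ with respect to $p^0$ is at most the displayed sum.

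Pinsker's inequality~\cite{tsybakov} now bounds the total variation distance by $\frac12$, so the two laws have a common part of mass at least $\frac12$. Integrating $(\hat p_H-p^0_H)^2+(\hat p_H-p^1_H)^2\ge\frac12(p^1_H-p^0_H)^2$ over that part proves the claim.
\end{proof}

\subsection*{Learning above the critical stay}

We prove Theorem~\ref{main}(a). First we find $r>0$ and a continuous curve $\zeta(y)$, $|y|\le\pi$, with $|\zeta(y)|\le1$ and $\phi(\zeta(y))=re^{iy}$.

If $\rho=0$ and $t\ge\pi$, take $\zeta(y)=iy/t$. If $\rho>0$, take $\zeta(y)=(x_0e^{i\rho y}-1)/\kappa$ with $x_0>0$, so that $r=e^{-t}x_0^{1/\rho}$. For $\rho\le\frac13$ and $t\ge t_c$, choose $x_0=\cos\pi\rho$. Then
\[
|x_0e^{i\rho y}-1|^2=1+x_0^2-2x_0\cos\rho y\le1-x_0^2=\sin^2\pi\rho\le\kappa^2 .
\]
For $\rho\ge\frac12$ and $t>t_c$ we have $\kappa>1$, and $x_0=\kappa-1$ works.

The score
\[
f(k)=\re\frac1{2\pi}\int_{-\pi}^{\pi}\zeta(y)^k\sum_{j=0}^h(re^{iy})^{-j}\,dy
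\]
is bounded by $\sum_{j\le h}r^{-j}$, and Eq.~(\ref{pgf}) gives $\E_mf(K)=\mathbf 1\{m\le h\}$. In the remaining case, $\rho\ge\frac12$, $t=t_c$ and $h=0$, we have $\phi(-1)=0$, so $f(k)=(-1)^k$ has these properties. Averaging $f(K)$ over $n$ visits of length $t$ estimates $1-p_H$ with squared error at most $C/n$.

For the lower bound, put masses $(\frac12,\frac12)$ and $(\frac{1+\epsilon}2,\frac{1-\epsilon}2)$ on the types $0$ and $h+1$. The sum over $k$ in Lemma~\ref{twopoint} is at most $\epsilon^2$, so the lemma applies with $\epsilon^2=1/(34n)$. \qed

\subsection*{Geometry below the critical stay}

Let $t<t_c$. Then $\phi$ is injective and avoids $(-\infty,0]$ on a disk $|\zeta|<R$ with $R>1$. For $\rho=0$ it suffices that $tR<\pi$, and for $\rho=1$ that $\kappa R<1$. For $0<\rho\le\frac12$ it suffices that $\kappa R<\sin\pi\rho$, since then $|\arg(1+\kappa\zeta)|<\pi\rho$. Directly from Eq.~(\ref{pgf}),
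\begin{equation}
|\phi(e^{i\theta})|\le e^{-c\theta^2},\qquad|\theta|\le\pi .
\label{contact}
\end{equation}
So $\Omega$ is bounded by an analytic Jordan curve $\Gamma=\phi(\TT)$ that meets $\TT$ only at $1$. The crescent $U=\DD\setminus\Omega$ is simply connected, contains $0$, and has two cusps at $1$.

Let $w=u+iv$ map $U$ conformally onto the strip $0<\re w<1$, sending the cusps to the two ends, with $u=0$ on $\TT\setminus\{1\}$, $u=1$ on $\Gamma\setminus\{1\}$ and $v(0)=0$. Then $u$ is the harmonic measure of $\Gamma$ in $U$~\cite{garnett}, so $w(0)=\omega\in(0,1)$. We also have $w'(0)\ne0$ and, by symmetry, $w(\bar z)=\overline{w(z)}$. Schwarz reflection extends $w$ across both boundary arcs, so
\[
v_0(\theta)=v(e^{i\theta}),\qquad v_1(\theta)=v(\phi(e^{i\theta}))
\]
are real analytic for $\theta\notin2\pi\mathbb Z$.

\begin{lemma}\label{cusp}
For $j=0,1$, as $\theta\to0$ we have $|v_j|\asymp|\theta|^{-1}$, $|v_j'|\asymp|\theta|^{-2}$ and $|v_j''|\asymp|\theta|^{-3}$. In particular $v_j''$ has finitely many zeros in $(0,2\pi)$, each of finite order.
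\end{lemma}

\begin{proof}
Using principal branches, put $\sigma(z)=\kappa(1+z^\rho)/(1-z^\rho)$, or $\sigma(z)=-2t/\log z$ if $\rho=0$. This maps a neighborhood of $1$ conformally onto a neighborhood of infinity, and
\begin{equation}
\sigma(e^{i\theta})=i\kappa\cot\frac{\rho\theta}2,\qquad
\sigma(\phi(e^{i\theta}))=1+i(1+\kappa)\cot\frac\theta2 ,
\label{sigma}
\end{equation}
where the first expression is read as $2it/\theta$ if $\rho=0$. In this coordinate the cusps are exactly the half-strips $0<\re\sigma<1$, $\pm\im\sigma>Y$, for large $Y$.

On each half-strip, $u-\re\sigma$ is bounded and harmonic and vanishes on both sides. Odd reflection extends it to a bounded harmonic function on a half-plane, with period $2$ and mean zero in $\re\sigma$. Its Fourier series then shows that it and its derivatives are $O(e^{-\pi|\im\sigma|})$. Thus $dw/d\sigma-1$ and $d^2w/d\sigma^2$ are $O(e^{-\pi|\im\sigma|})$, up to and including the sides. The estimates follow from Eq.~(\ref{sigma}) by the chain rule. The last claim follows by analyticity.
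\end{proof}

Cauchy's theorem holds on $U$ for functions that extend continuously to $\partial U\setminus\{1\}$ and are bounded near $1$, as one sees by removing a shrinking disk about $1$. The maximum principle for bounded harmonic functions likewise allows the single exceptional boundary point~\cite{garnett}.

\subsection*{An estimator below the critical stay}

We prove the upper bound in Theorem~\ref{main}(b). It is enough to treat $M=\infty$.

\begin{lemma}\label{osc}
Let $j\in\{0,1\}$, and let $a$ be a smooth $2\pi$-periodic function that vanishes at each zero of $v_j''$ to at least the order of that zero. Then for all real $k$ and $\beta\ge1$,
\[
\Big|\int_0^{2\pi}a(\theta)\,e^{i(\beta v_j(\theta)+k\theta)}\,d\theta\Big|\le C_a\,\beta^{-1/2}.
\]
\end{lemma}

\begin{proof}
Van der Corput's lemma~\cite[Ch.~VIII]{stein} states that if $\Phi$ is real and smooth with $|\Phi''|\ge\mu>0$ on an interval $I$, then $|\int_Iae^{i\Phi}|$ is at most an absolute constant times $\mu^{-1/2}(\sup_I|a|+\int_I|a'|)$.

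Near a zero of $v_j''$ of order $r\ge1$, split into dyadic intervals at distance about $2^{-s}$ from it. On such an interval $\mu\ge c\beta2^{-rs}$, and the factor involving $a$ is $O(2^{-rs})$. The contributions are $O(\beta^{-1/2}2^{-rs/2})$, which sum to $O(\beta^{-1/2})$. By Lemma~\ref{cusp}, what remains is a finite union of intervals on which $|v_j''|\ge c$. The same estimate applies there, after passing to the limit at the endpoints $0$ and $2\pi$.
\end{proof}

{\em Scoring short visits.} Choose a polynomial $Q$ with $Q(0)=1$ that vanishes at each point $e^{i\theta}$ where $v_0''(\theta)=0$ and each point $\phi(e^{i\theta})$ where $v_1''(\theta)=0$, to the order of that zero. None of these points is the origin. For $\beta\ge1$, let $S_\beta$ be the Taylor polynomial of degree $h$ at $0$ of $e^{-\beta(w-\omega)}/[(1-z)Q]$. Its coefficients are $O(\beta^h)$. Set
\[
H(z)=z^{-h-1}S_\beta(z)\,Q(z)\,e^{\beta(w(z)-\omega)} .
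\]
Near $0$ we have $z^{h+1}H(z)=(1-z)^{-1}+O(z^{h+1})$, so $z^mH(z)$ has residue $\mathbf 1\{m\le h\}$ there. Define
\[
b(m)=\re\frac1{2\pi i}\oint_\TT z^mH(z)\,dz,\qquad
f(k)=-\re\frac1{2\pi i}\oint_\TT\zeta^kH(\phi(\zeta))\,\phi'(\zeta)\,d\zeta .
\]
The residue theorem on $U$ and Eq.~(\ref{pgf}) give
\begin{equation}
\mathbf 1\{m\le h\}=\E_mf(K)+b(m).
\label{split}
\end{equation}
On $\TT$ the exponential factor in $H$ is $e^{-\beta\omega}e^{i\beta v_0}$, and on $\Gamma$ it is $e^{\beta(1-\omega)}e^{i\beta v_1}$. Applying Lemma~\ref{osc} to each of the $h+1$ monomials of $S_\beta$ yields
\begin{equation}
\sup_m|b(m)|\le B,\qquad\sup_k|f(k)|\le Be^\beta,\qquad B=C\beta^{h-1/2}e^{-\beta\omega}.
\label{sizes}
\end{equation}

{\em Scoring long visits.} A long visit can return a guess $\hat m$ that is correct with probability at least $\frac34$ for every type.

If $\rho>0$, stay until time $t$ and then until a foodless gap of length $\rho^{-1}\log5$ occurs. Let $\hat m$ be $\rho$ times the total catch, rounded down. With $j\ge1$ chunks left, the wait for the next exceeds that gap with probability $5^{-j}$. So the patch is emptied except with probability at most $\sum_{j\ge1}5^{-j}=\frac14$.

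If $\rho=0$, observe $K$ at time $t$ and stay for a further time $s=16(K+1)/t$. Let $\hat m$ be the integer nearest to the additional catch divided by $s$. By Chebyshev's inequality the probability of error is at most $\E_m[4m/s]=\frac14\E_m[mt/(K+1)]\le\frac14$.

In both cases the operator $(\mathcal Ag)(m)=\E_mg(\hat m)$ on bounded sequences satisfies $\|\mathcal A-I\|\le\frac12$. Hence $\tilde b=\mathcal A^{-1}b$ exists, with $\sup|\tilde b|\le2B$ and $\E_m\tilde b(\hat m)=b(m)$.

{\em Combining the two.} Make the first $L$ visits long and give the others length $t$. Let $K_j$ be the count at time $t$ in visit $j$, and set
\[
1-\hat p_H=\frac1n\sum_{j=1}^nf(K_j)+\frac1{L_+}\sum_{j=1}^L\tilde b(\hat m_j).
\]
By Eq.~(\ref{split}) this is unbiased if $L\ge1$, and has bias at most $B$ if $L=0$. The variance of a sum of two terms is at most twice the sum of their variances, so Eq.~(\ref{sizes}) bounds the mean squared error in either case by $2B^2e^{2\beta}/n+8B^2/L_+$. Taking $\beta=1+\frac12\log(n/L_+)$ gives the upper bound in Eq.~(\ref{law}). \qed

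\subsection*{Compositions that short visits cannot separate}

We prove the lower bound in Theorem~\ref{main}(b). For $\beta\ge1$ and a function $g$ on $\TT$ with Fourier coefficients $g_k$, write
\[
\|g\|_\beta^2=\sum_{k\in\mathbb Z}\Big(1+\frac{k^2}{\beta^2}\Big)|g_k|^2
=\frac1{2\pi}\int_0^{2\pi}\big(|g|^2+\beta^{-2}|\partial_\theta g|^2\big)\,d\theta .
\]

\begin{lemma}\label{pert}
There is $\beta_0\ge1$ such that for every $\beta\ge\beta_0$ there are an integer $M_0$ with $2\beta\le M_0\le C\beta^2$ and a real polynomial $\Delta(z)=\sum_{m\le M_0}\Delta_mz^m$ satisfying
\[
\Delta(1)=0,\qquad\sum_m|\Delta_m|\le C,\qquad
\Big|\sum_{m\le h}\Delta_m\Big|\ge c\beta^{h-1/2}e^{-\beta\omega},\qquad
\|\Delta\circ\phi\|_\beta\le C\beta^{-1/2}e^{-\beta}.
\]
\end{lemma}

\begin{proof}
Let $F=e^{w^2-\beta w}$ on $U$, so that $|F|=e^{u^2-v^2-\beta u}$. By Lemma~\ref{cusp}, the functions $(1+|v_j|)|v_j'|e^{-v_j^2}$ are bounded and tend to zero as $\theta\to0$. Hence $F$ and $F\circ\phi$, set to zero at $1$, are continuously differentiable on $\TT$, with
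\begin{equation}
\|F\|_\beta\le C,\qquad\|F\circ\phi\|_\beta\le Ce^{-\beta}.
\label{Fnorm}
\end{equation}
The function $F$ need not extend into $\Omega$, so we replace it by a Cauchy integral. Put
\[
D(z)=\frac1{2\pi i}\oint_\TT\frac{F(\xi)}{\xi-z}\,d\xi=\sum_{m\ge0}D_mz^m,\qquad
J(z)=\frac1{2\pi i}\oint_\Gamma\frac{F(\xi)}{\xi-z}\,d\xi .
\]
Cauchy's formula gives $D=F+J$ in $U$ and $D=J$ in the interior of $\Omega$. We need four properties of $D$.

{\em Total size.} The $D_m$ are Fourier coefficients of $F$, and are real by symmetry. Cauchy--Schwarz and Eq.~(\ref{Fnorm}) give $\sum_m|D_m|\le C\beta^{1/2}$.

{\em Size at the origin.} The coefficient of $z^h$ in $J$ is $O(e^{-\beta})$. In $F$ it is
\[
e^{\omega^2-\beta\omega}\Big[\frac{(-\beta w'(0))^h}{h!}+O(\beta^{h-1})\Big].
\]
Since $w'(0)\ne0$ and $\omega<1$, we get $|D_h|\ge c\beta^he^{-\beta\omega}$ once $\beta_0$ is large.

{\em Size on $\Omega$.} As $\phi$ is injective on $|\zeta|<R$, the function
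\[
W(\eta,\zeta)=\frac{\phi'(\eta)}{\phi(\eta)-\phi(\zeta)}-\frac1{\eta-\zeta}
\]
is analytic for $|\eta|,|\zeta|<R$. For $|\zeta|<1$,
\[
D(\phi(\zeta))=J(\phi(\zeta))=\frac1{2\pi i}\oint_\TT\frac{F(\phi(\eta))}{\eta-\zeta}\,d\eta
+\frac1{2\pi i}\oint_\TT F(\phi(\eta))\,W(\eta,\zeta)\,d\eta .
\]
The first term keeps the Fourier coefficients of $F\circ\phi$ with nonnegative index. The second term and its derivative are $O(e^{-\beta})$ on the closed unit disk. Therefore $\|D\circ\phi\|_\beta\le Ce^{-\beta}$.

{\em Decay of the coefficients.} On $\TT$ we have $w(\bar z)=-w(z)$. For $m\ge1$, replace $\theta$ by $-\theta$ in the Fourier integral and then move the contour across $U$, obtaining
\[
D_m=\frac1{2\pi i}\oint_\TT e^{w^2+\beta w}z^{m-1}\,dz=\frac1{2\pi i}\oint_\Gamma e^{w^2+\beta w}z^{m-1}\,dz .
\]
By Lemma~\ref{cusp} and Eq.~(\ref{contact}), the last integrand at $z=\phi(e^{i\theta})$, $|\theta|\le\pi$, has modulus at most $C\exp(\beta-c\theta^{-2}-cm\theta^2)$. Hence $|D_m|\le Ce^{\beta-c\sqrt m}$.

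We can now take $M_0=\lceil C_0\beta^2\rceil$, with $C_0$ so large that $M_0>h$, $M_0\ge2\beta$ and $\sum_{m\ge M_0}(1+m)|D_m|\le e^{-\beta}$. Set
\[
\Delta(z)=\beta^{-1/2}(1-z)\sum_{m<M_0}D_mz^m .
\]
Then $\Delta(1)=0$, $\sum_m|\Delta_m|\le C$ and $\sum_{m\le h}\Delta_m=\beta^{-1/2}D_h$. Since $\|\phi^m\|_\beta\le C(1+m)$, the truncation changes $D\circ\phi$ by $O(e^{-\beta})$ in norm. Multiplication by the smooth function $1-\phi$ is bounded in this norm, uniformly in $\beta\ge1$. This proves the last estimate.
\end{proof}

With $A$ from Lemma~\ref{counts}, put $k_0=AM_0$ and $M_1=A(k_0+1)$, so that $M_1\le C\beta^2$. Define compositions on $\{0,\dots,M_1\}$ by
\[
p^0_m=\frac1Z\Big(|\Delta_m|+\frac\beta{\beta^2+m^2}\Big),\qquad p^1_m=p^0_m+\frac\epsilon Z\,\Delta_m,
\]
where $0<\epsilon\le\frac12$ and the normalizing constant satisfies $\frac12\le Z\le C$. Then $|p^1_m-p^0_m|\le\epsilon p^0_m$. The count laws differ by $\epsilon\delta_k/Z$, where $\delta_k=\sum_m\Delta_mP_m(k)$ is the $k$th Taylor coefficient of $\Delta\circ\phi$.

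For $k\le k_0$, Lemma~\ref{counts}(i) gives $\bar P^0(k)\ge c\beta^{-1}(1+k^2/\beta^2)^{-1}$. For $k>k_0$ we use $|\delta_k|\le Z\bar P^0(k)$ and Lemma~\ref{counts}(ii). Together these give
\[
\sum_k\frac{\delta_k^2}{\bar P^0(k)}\le C\beta\|\Delta\circ\phi\|_\beta^2+Z\sum_{k>k_0}|\delta_k|
\le Ce^{-2\beta}+Ce^{-M_0}\le Ce^{-2\beta}.
\]
Take $\beta=\beta_0+\frac12\log(n/L_+)$. The sum in Lemma~\ref{twopoint} is then at most $C\epsilon^2L_+$, so the lemma applies with $\epsilon^2=c/L_+$, provided $M\ge M_1$. That holds if $M\ge C_*\ell^2$. We conclude that
\[
\Err_M(n,L)\ge\frac c{L_+}\,\beta^{2h-1}e^{-2\beta\omega}\asymp\frac{\ell^{\,2h-1}}{n^\omega L_+^{1-\omega}},
\]
which completes the proof of Theorem~\ref{main}. \qed

\subsection*{Dependence on the decrement}

We prove Theorem~\ref{mono}, using subscripts for the decrement.

{\em The critical stay.} The function $\log(1+\sin\pi\rho)$ is strictly concave on $[0,\frac12]$, and at $0$ it has value $0$ and slope $\pi$. So $t_c$ decreases strictly on that range, and $t_c(\frac12)=2\log2>t_c(1)$.

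{\em The exponent.} Let $0<\rho'<\rho$ and $t<t_c(\rho)$, and put $\alpha=\rho/\rho'>1$ and $\kappa'=e^{\rho't}-1<1$. For $|\eta|\le1$ we have $\phi_{\rho'}(\eta)=\phi_\rho(\zeta)$, where $\zeta=[(1+\kappa'\eta)^\alpha-1]/\kappa$. Moreover,
\[
\kappa|\zeta|\le\int_0^1\alpha\kappa'|\eta|\,|1+s\kappa'\eta|^{\alpha-1}\,ds\le(1+\kappa')^\alpha-1=\kappa,
\]
with strict inequality unless $\eta=1$. If $\rho'=0$, the same conclusions hold with $\zeta=(e^{\rho t\eta}-1)/\kappa$, by the exponential series.

Hence $\Omega_{\rho'}\setminus\{1\}$ lies in the interior of $\Omega_\rho$. On $U_\rho$ the bounded harmonic function $u_\rho-u_{\rho'}$ has boundary values zero on $\TT\setminus\{1\}$ and positive on $\Gamma_\rho\setminus\{1\}$. It is therefore positive at $0$.

{\em The upper bound.} Let $\Psi(z)=\re\frac{1+z}{1-z}$, which is positive and harmonic in $\DD$ and vanishes on $\TT\setminus\{1\}$. For $\rho>0$, expanding in power series shows that
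\[
\frac\kappa\rho\,\Psi(z)=\sum_{x:\ x^{1/\rho}=z}\kappa\,\Psi(x),\qquad 0<|z|<1 .
\]
For $z\in\Gamma\setminus\{1\}$, the principal root contributes exactly $1$, by Eq.~(\ref{sigma}). The maximum principle gives $u\le\kappa\Psi/\rho$, so $\omega_\rho\le\kappa/\rho$. For $\rho=1$ the crescent is exactly $\{0<\kappa\Psi<1\}$, so equality holds. Letting $\rho\to0$ in $\omega_0(t)<\omega_\rho(t)\le\kappa/\rho$ gives $\omega_0(t)\le t$.

{\em The lower bound.} By monotonicity we may take $\rho=0$. The set $\{\Psi\ge\coth t\}$, together with the point $1$, is the disk with diameter $[e^{-2t},1]$. Its points have the form $z=e^{x-t+iy}$ with $|y|<\pi/2$ and $\cosh x\le\cosh t\cos y$. For such a point,
\[
\cosh\sqrt{x^2+y^2}\le\cosh x\cosh y\le\frac{\cosh x}{\cos y}\le\cosh t .
\]
The first inequality follows by comparing power series, and the second from $\tanh|y|\le\tan|y|$. Thus $z=\phi_0((x+iy)/t)$ lies in $\Omega_0$. It follows that $\Psi\tanh t\le1$ on $U_0$, and the maximum principle gives $u_0\ge\Psi\tanh t$. Evaluating at $0$ finishes the proof. \qed

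\subsection*{Finitely many types}

We prove Theorem~\ref{finite}.

{\em The upper bound.} Choose a closed disk in $\Omega$, with center $z_0$ and radius $r\in(0,1)$, and write $G(z)=\sum_{j\le M}g_j(z-z_0)^j$. Each value of $G$ on the boundary of that disk has an unbiased estimator $\zeta^K$ of modulus at most one. By Cauchy's formula, $g_j$ has an unbiased estimator bounded by $r^{-j}$. Now $1-p_H$ is a linear combination of the $g_j$ with coefficients of modulus at most $2^j$. It therefore has an unbiased estimator bounded by $(M+1)(2/r)^M$, whose real part we average over visits.

{\em The lower bound.} The compact set $\Omega$ has connected complement and omits $0$. By Runge's theorem, $1/z$ can be approximated uniformly on $\Omega$ by polynomials. Hence there is a polynomial $q$ with $q(0)=1$ and $|q|\le\frac12$ on $\Omega$, and by symmetry we may take its coefficients real. For $j\ge1$ let
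\[
\Delta(z)=z^h(1-z)\,q(z)^j .
\]
Then $\Delta(1)=0$ and $\sum_{m\le h}\Delta_m=1$. For some integer $a\ge1$ independent of $j$, the degree of $\Delta$ is at most $aj$ and $\sum_m|\Delta_m|\le e^{aj}$. By Parseval's identity, the coefficients of $\Delta\circ\phi$ satisfy $\sum_k\delta_k^2\le4^{1-j}$.

For large $M$, take the largest $j$ such that $k_0=3aAj$ satisfies $A(k_0+1)\le M$, so that $j\ge cM$. Let $p^0$ be uniform on $\{0,\dots,M\}$. Lemma~\ref{counts} gives $\bar P^0(k)\ge c/(M+1)$ for $k\le k_0$, and $\sum_{k>k_0}|\delta_k|\le e^{-2aj}$. Also $|\delta_k|\le(M+1)e^{aj}\bar P^0(k)$ for all $k$. Therefore
\[
0<\chi:=\sum_k\frac{\delta_k^2}{\bar P^0(k)}\le C(M+1)\big(4^{-j}+e^{-aj}\big)\le Ce^{-cM}.
\]
For all large $n$, Lemma~\ref{twopoint} with $L=0$ applies to $p^0$ and $p^1_m=p^0_m+(2n\chi)^{-1/2}\Delta_m$. It gives $n\,\Err_M(n,0)\ge1/(16\chi)\ge ce^{cM}$. The finitely many remaining values of $M$ are covered by the bound $c/n$ from the proof of Theorem~\ref{main}(a), which did not use any assumption on $t$. \qed

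\end{document}
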